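# FORWARD-BACKWARD SPLITTING BEYOND THE RATE 1/n FOR INVERSE STRONGLY ACCRETIVE INCLUSIONS IN NONATOMIC $L_p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real $L_p$ space over a nonatomic measure, with $2<p<\infty$. We consider a solvable inclusion $0\in Ax+Bx$, where $A$ is defined on all of $X$ and inverse strongly accretive of order 2, and $B$ is $m$-accretive. We give a deterministic, strongly convergent forward-backward algorithm whose residual after $n$ evaluations of $A$ and of resolvents of $B$ is $O(n^{-(2-2/p)})$, up to logarithmic factors. This is polynomially faster than the rate $1/n$, which is optimal in Hilbert space. No algorithm, even a randomized one, attains a larger exponent. For consistent systems of finitely many, but at least two, equations $A_kx=0$ with such operators, the optimal exponent is $1-1/p$.

**Key Words and Phrases**: Inverse strongly accretive operator, variational inclusion, forward-backward splitting, oracle complexity, strong convergence.

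**2020 Mathematics Subject Classification**: 47H06, 47J25, 65J15, 68Q25.

## 1. Introduction

Let $X$ be a real Banach space, let $A:X\to X$, and let $B$ be an $m$-accretive operator with resolvents $J_t^B=(I+tB)^{-1}$. This paper determines, in nonatomic $L_p$ with $p>2$, the cost of finding $x$ such that

$$0\in Ax+Bx. \tag{1.1}$$

The usual hypothesis is that $A$ is inverse strongly accretive. In a 2-uniformly smooth space, this hypothesis with order 2 makes $J_t^B(I-tA)$ nonexpansive for small $t$. López et al. [9] used this fact to obtain strong convergence of

$$x_{n+1}=\sigma_nu+(1-\sigma_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n). \tag{1.2}$$

Suantai et al. [17] placed the anchor inside the resolvent. For systems, Puangpee and Suantai [14] compute the candidates

$$y_{k,n}=J^{B_k}_{\lambda_n}\big(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nA_kx_n\big),\qquad k=1,\dots,N, \tag{1.3}$$

and retain the one farthest from $x_n$. They name $L_p$, $p\ge2$, among the model spaces. Their theorem gives no rate, and it assumes a weakly continuous duality mapping, which $L_p[0,1]$ lacks when $p\neq2$ [12].

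Rates for such schemes come from the theory of nonexpansive mappings. With suitable parameters, Halpern's iteration has residual $O(1/n)$ in any normed space [16]; see [2] for sharp bounds. In Hilbert space the order $1/n$ is optimal for nonexpansive mappings, and hence for inverse strongly monotone operators [8, 13]. Access to higher derivatives does not help [6]. Lower bounds for nonexpansive mappings in $\ell_p$ norms are studied in [19], and algorithms whose cost depends on the dimension in [5]. To our knowledge, no dimension-free rate faster than $1/n$ was known for (1.1) without further regularity assumptions.

We show that in $L_p$ the reduction to a nonexpansive mapping loses a power of $n$. Let the measure be nonatomic, let $2<p<\infty$, and put

$$\gamma=2-\frac2p\in(1,2).$$

Suppose that the forward operators are defined on all of $X$ and inverse strongly accretive of order 2, and that a solution exists. We prove the following.

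1. Problem (1.1) can be solved with residual $n^{-\gamma}$, up to logarithms, using $n$ evaluations. The iterates converge strongly to the image of the anchor under the sunny nonexpansive retraction onto the solution set (Theorem 3.6).
2. A finite system $A_kx=0$ can be solved with residual $n^{-\gamma/2}$, up to logarithms, using $n$ parallel rounds (Corollary 4.1).
3. Both exponents are optimal among all randomized algorithms, the second already for two equations (Theorem 6.2).

The corresponding exponents in Hilbert space are $1$ and $1/2$. Thus these problems are strictly easier in $L_p$ than in $L_2$.

The reason is a rigidity property (Lemma 3.3). If $A$ varies little in the direction of a segment, then it varies little in every direction near the midpoint of that segment. Long steps therefore become safe when short steps make little progress.

The step we use is a variant of the extragradient step [7], with a search for a large step size in the spirit of [10]. Lemma 3.3 is related to Bruck's principle that nonexpansive mappings are almost affine where they are almost isometric [4]. A different rigidity phenomenon, for locally compact accretive mappings, appears in [20]. Our lower bounds use a chain of hidden coordinates, as in [11, 13, 18].

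## 2. Preliminaries

Throughout, $2<p<\infty$, $p'=p/(p-1)$ and $\gamma=2/p'$. The space $X$ is the real $L_p$ space of a nonzero, $\sigma$-finite, nonatomic measure. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $jx=|x|^{p-2}x$. An operator $A:X\to X$ is *$\alpha$-inverse strongly accretive of order 2*, or *$\alpha$-isa*, if

$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\|x-y\|^{p-2},\qquad x,y\in X. \tag{2.1}$$

This is the usual definition, since the normalized duality mapping is $\|x\|^{2-p}jx$. A 1-isa operator is 1-Lipschitz. Averages, derivatives and rescalings $x\mapsto r^{-1}A(y+rx)$, $r>0$, of 1-isa operators are 1-isa.

An operator $B$ is *$\mu$-strongly accretive* if $\langle b-b',j(x-x')\rangle\ge\mu\|x-x'\|^p$ whenever $b\in Bx$ and $b'\in Bx'$. It is *accretive* if this holds with $\mu=0$. It is *$m$-accretive* if, in addition, $I+tB$ is onto for some, equivalently every, $t>0$.

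If $A$ is $\alpha$-isa and $B$ is $m$-accretive, then $A+B$ is $m$-accretive, because $x\mapsto J_t^B(y-tAx)$ is a strict contraction for $t<\alpha$.

An *evaluation* is the computation of $Ax$ or $J_t^Bx$ for one choice of $x$ and $t>0$. We count only evaluations.

**Lemma 2.1.** ([15]) *Let $\mathcal A$ be $m$-accretive on a uniformly smooth Banach space, with $\Omega=\mathcal A^{-1}0\ne\emptyset$. Then $J_t^{\mathcal A}u\to Q_\Omega u$ strongly as $t\to\infty$, where $Q_\Omega$ is the sunny nonexpansive retraction onto $\Omega$.*

Define

$$D(w,h)=\tfrac1p\|w\|^p-\tfrac1p\|h\|^p-\langle w-h,jh\rangle,\qquad (v,w)_h=\int|h|^{p-2}vw,\qquad |v|_h=(v,v)_h^{1/2}.$$

For all $g,g',w\in X$ we have

$$\tfrac1p\|g\|^p-\tfrac1p\|g'\|^p=\langle g-g',jw\rangle+D(g,w)-D(g',w). \tag{2.2}$$

**Lemma 2.2.** *For all $h,v\in X$:*

*(i) $D(h+v,h)\asymp D(h,h+v)\asymp|v|_h^2+\|v\|^p$;*

*(ii) $\big\|j(h+v)-jh-(p-1)|h|^{p-2}v\big\|_{p'}^{p'}\lesssim|v|_h^2+\|v\|^p$.*

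*Proof.* Both statements hold pointwise. By Taylor's formula, the two integrands in (i) are comparable to $(|h|+|v|)^{p-2}v^2$.

In (ii), the remainder is $O(|v|^{p-1})$ where $|v|>|h|/2$, and $O(|h|^{p-3}v^2)$ elsewhere. In the latter case its $p'$-th power is $\lesssim|h|^p|v/h|^{2p'}\le|h|^{p-2}v^2$. □

For $\eta>0$ introduce the norm

$$\|v\|_{h,\eta}=\max\{\eta^{-1/2}|v|_h,\ \eta^{-1/p}\|v\|\}.$$

By Lemma 2.2(i), $D(h+v,h)\lesssim\eta$ is equivalent to $\|v\|_{h,\eta}\lesssim1$. In that case $D(h+v,h)\lesssim\eta\|v\|_{h,\eta}^2$.

**Lemma 2.3.** *(i) If $\eta\le\sigma$, then $(\eta/\sigma)^{1/2}\|v\|_{h,\eta}\le\|v\|_{h,\sigma}\le(\eta/\sigma)^{1/p}\|v\|_{h,\eta}$.*

*(ii) If $\|h-h'\|\lesssim\eta^{1/p}$, then $\|v\|_{h',\eta}\asymp\|v\|_{h,\eta}$.*

*(iii) For every $\zeta\in X$,*

$$\|\zeta\|_{h,\eta}\le\max\Big\{\eta^{-1/p}\|\zeta\|,\ \eta^{-1}\sup_{\|w\|_{h,\eta}\le1}(\zeta,w)_h\Big\}.$$

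*Proof.* Part (i) is immediate. For (ii), Hölder's inequality gives $|v|_{h'}^2\lesssim|v|_h^2+\|h-h'\|^{p-2}\|v\|^2$, and the roles of $h,h'$ are symmetric. For (iii), if $0<\|\zeta\|_{h,\eta}=\eta^{-1/2}|\zeta|_h$, take $w=\zeta/\|\zeta\|_{h,\eta}$. □

The definitions and Lemmas 2.2 and 2.3 apply equally to $\ell_p^d$.

## 3. Main results

We first treat the case in which $A$ is 1-isa and $B$ is $m$-accretive and $\mu$-strongly accretive. Here $0<\mu\le\mu_0$, where $\mu_0\le1/12$ is sufficiently small in terms of $p$. Put

$$\Lambda=\log\frac1\mu,\quad K=\Lambda^{p+1},\quad \eta=\mu^{1/\gamma}\Lambda^{-3p-12},\quad \lambda=\frac{3\eta}{\mu},\quad m=\Big\lceil\log_{4/3}\frac{12}\mu\Big\rceil+2 .$$

Then $m\asymp\log(1/\eta)\asymp\Lambda$ and $K^3\eta=\mu^{1/\gamma}\Lambda^{-9}$. Consequently,

$$t\,\sigma^\gamma\log^8(1/\sigma)\lesssim\eta\qquad\text{whenever }0<t\le m\lambda\text{ and }\eta\le\sigma\le K^3\eta. \tag{3.1}$$

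A *state* is a pair $(x,b)$ with $b\in Bx$. Its *residual* is $g=Ax+b$. The algorithm stops if $g=0$. Otherwise, for $t>0$, define

$$\begin{cases} a_t=\frac12\big(Ax+A(x-2tg)\big),\\ z_t=J_t^B(x-ta_t),\qquad w_t=(x-z_t)/t,\qquad b_t=w_t-a_t\in Bz_t,\\ f_t=\langle Ax-A(x-2tg),jg\rangle/\|g\|^p,\\ \theta_t=\big(D(g,w_t)+\langle b-b_t,jw_t\rangle\big)/\|g\|^p,\\ \chi(t)=\max\{\theta_t/\eta,\ f_t/(K\eta)\}. \end{cases} \tag{3.2}$$

If $\chi(\eta)\ge1$, choose $t=\eta$. Otherwise use bisection to find $t\in[\eta,\lambda]$ with $1\le\chi(t)\le2$. The next state is $(z_t,b_t)$. We call this one *step*.

The first three lemmas concern the forward operator alone. In them, $\eta$ is a free small parameter.

**Lemma 3.1.** *If $G=(G_{ik})$ is a linear accretive operator on $\ell_p^d$, then $\|G\|\lesssim\max_iG_{ii}$.*

*Proof.* Since $p\ne2$, there are two-valued random variables $\xi,\xi'$, depending only on $p$, with

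$$\mathbb E\xi=1,\quad\mathbb E\,j\xi=0,\qquad \mathbb E\xi'=0,\quad\mathbb E\,j\xi'=1.$$

For example, take suitable multiples of variables with values in $\{1,-2\}$.

Let $v\in\ell_p^d$ and $\phi\in\ell_{p'}^d$ be unit vectors. Choose independent random coordinates $w_i$ as follows: with probability $1/2$, $w_i$ is a copy of $2v_i\xi$; otherwise it is a copy of $j^{-1}(2\phi_i)\xi'$. Then

$$\mathbb Ew_i=v_i,\qquad \mathbb E\,jw_i=\phi_i,\qquad \sum_i\mathbb E|w_i|^p\lesssim1.$$

Accretivity gives $G_{ii}\ge0$ and

$$0\le\mathbb E\langle Gw,jw\rangle=\sum_{i\ne k}G_{ik}v_k\phi_i+\sum_iG_{ii}\,\mathbb E|w_i|^p .$$

Since $v$ and $\phi$ are arbitrary, the off-diagonal part of $G$ has norm $\lesssim\max_iG_{ii}$. The diagonal part has norm $\max_iG_{ii}$. □

**Lemma 3.2.** *Let $G$ be a linear 1-isa operator on $\ell_p^d$, let $0<\eta\le1/4$, and put $L=\log(1/\eta)$. Suppose that $1/2\le\|h\|\le2$ and $\max_i|h_i|\lesssim\eta^{1/p}$. Then, for every $v$,*

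$$\|Gv\|_{h,\eta}\lesssim L^2\eta^{\gamma-1}\big(1+\eta^{-\gamma}\langle Gh,jh\rangle\big)^{3/4}\|v\|_{h,\eta}.$$

*Proof.* Define $\sigma\ge\eta$ by $\sigma^\gamma=\eta^\gamma+\langle Gh,jh\rangle$, and put $\rho=\sigma^{1/p}$. By (2.1), $\|Gh\|\lesssim\sigma^{\gamma/2}=\rho^{p-1}$.

We first claim that

$$\|G\|\lesssim\rho^{p-2}=\sigma^{\gamma-1}. \tag{3.3}$$

Since $\|G\|\le1$, we may assume that $\rho\le1/4$. For a coordinate vector $e_i$, we have $\|h\pm\rho e_i\|\ge1/4$, and $j(h\pm\rho e_i)-jh$ is a multiple of $e_i$ of size $O(\rho^{p-1})$. Adding (2.1) for these two vectors gives

$$\rho^2\|Ge_i\|^2\lesssim\langle Gh,jh\rangle+\rho^{p-1}\big(\|Gh\|+\rho\|Ge_i\|\big)\lesssim\rho^{2p-2}+\rho^p\|Ge_i\|.$$

Thus $\|Ge_i\|\lesssim\rho^{p-2}$, and Lemma 3.1 proves (3.3).

Put $\beta(v,w)=(Gv,w)_h$. If $\|w\|_{h,\sigma}\le2$, then $\|G(h\pm w)\|\lesssim\sigma^{\gamma/2}$ by (3.3). Add the two inequalities $\langle G(h\pm w),j(h\pm w)\rangle\ge0$ and expand $j$ by Lemma 2.2(ii). This gives

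$$\beta(w,w)\ge-C\sigma^\gamma. \tag{3.4}$$

Now let $\|v\|_{h,\sigma}\le1$ and $k_0=\lceil\log_4(1/\eta)\rceil$. Write $v=v^0+\dots+v^{k_0}$ by restricting $v$ to the sets

$$S_0=\{|v|>|h|/2\},\qquad S_k=\{2^{-k-1}|h|<|v|\le2^{-k}|h|\}\quad(0<k<k_0),\qquad S_{k_0}=\{|v|\le2^{-k_0}|h|\}.$$

For $k\ge1$ we have $\sum_{S_k}|h_i|^p\lesssim4^k\sigma$. For $k<k_0$ this follows from $|v|_h^2\le\sigma$, and for $k=k_0$ from $\|h\|\le2$. Therefore, for all $k\ge0$,

$$\|v^k\|\lesssim\rho_k,\qquad \big\||h|^{p-2}v^k\big\|_{p'}\lesssim\sigma/\rho_k,\qquad\text{where }\rho_k=2^{-k}(4^k\sigma)^{1/p}.$$

The numbers $\rho_k$ decrease with $k$. Decompose any $w$ with $\|w\|_{h,\sigma}\le1$ in the same way.

If $k\ge l$, Hölder's inequality and (3.3) give $|\beta(v^k,w^l)|\lesssim\sigma^\gamma$. If $k<l$, they give the same bound for $\beta(v^k,v^k)$, $\beta(w^l,w^l)$ and $\beta(w^l,v^k)$. Applying (3.4) to $w^l\pm v^k$ then gives $|\beta(v^k,w^l)|\lesssim\sigma^\gamma$ in this case too.

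Summing over $k,l$, we obtain $|\beta(v,w)|\lesssim L^2\sigma^\gamma$. By (3.3) and Lemma 2.3(iii), $G$ has norm $\lesssim L^2\sigma^{\gamma-1}$ with respect to $\|\cdot\|_{h,\sigma}$. By Lemma 2.3(i), its norm with respect to $\|\cdot\|_{h,\eta}$ is at most a constant times

$$L^2\sigma^{\gamma-1}(\sigma/\eta)^{1/2-1/p}=L^2\eta^{\gamma-1}(\sigma/\eta)^{3(\gamma-1)/2}.$$

Since $3(\gamma-1)/2\le3\gamma/4$, the result follows. □

The next lemma is the key estimate.

**Lemma 3.3.** *Let $A:X\to X$ be 1-isa, let $y\in X$, $\|h\|=1$ and $t>0$, and let $\eta>0$ be sufficiently small in terms of $p$. Put*

$$f=\langle A(y+th)-A(y-th),jh\rangle,\qquad f^*=f+t\,\eta^\gamma\log^8(1/\eta).$$

*If $\|v\|_{h,\eta}\le1$, then:*

*(a) $\big\|A(y+tv)-\frac12\big(A(y+th)+A(y-th)\big)\big\|_{h,\eta}\lesssim f^*/\eta$;*

*(b) $\langle A(y+th)-A(y+tv),j(h-v)\rangle\lesssim f^*$.*

*Proof.* Rescale so that $t=1$, and put $L=\log(1/\eta)$.

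*Step 1: reduction to finite dimension.* Choose finite families of disjoint sets of finite positive measure whose averaging projections $E_k$ converge to the identity at $y,h,v,A(y\pm h)$ and $A(y+v)$. By nonatomicity, we may split these sets until each carries at most $\eta/2$ of $\int|h|^p$.

The range of $E_k$ is a lattice copy of some $\ell_p^d$, and $E_kA$ is 1-isa on it. Convolve this operator with a smooth probability density supported in the ball of radius $1/k$. The result is smooth and 1-isa, and it differs from $E_kA$ by at most $1/k$. Replace $y,h,v$ by their images under $E_k$, multiplying the last two by factors tending to 1 to preserve the normalizations.

All quantities in (a) and (b) converge as $k\to\infty$. We may therefore assume that $A$ is smooth on $\ell_p^d$ and that $\max_i|h_i|\le\eta^{1/p}$.

*Step 2: bending the segment.* Fix $\psi\in C^2[-1,1]$ with $\psi(\pm1)=0$. Only three fixed choices of $\psi$ will be used. For $|s|\le1$, define

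$$c_s(\tau)=y+\tau h+s\psi(\tau)v,\qquad \mathcal E(s)=\int_{-1}^1\langle A'(c_s)\dot c_s,j\dot c_s\rangle\,d\tau .$$

The integrand is nonnegative. Put $Z=1+\eta^{-\gamma}\max_{|s|\le1}\mathcal E(s)$.

The tangent $\dot c_s=h+s\psi'v$ differs from $h$ by $O(\eta^{1/p})$ in norm. Hence it satisfies the assumptions on $h$ in Lemma 3.2, and Lemma 2.3(ii) applies to it. By (2.1) and the Cauchy–Schwarz inequality,

$$\int_{-1}^1\|\partial_\tau A(c_s)\|\,d\tau\lesssim\eta^{\gamma/2}Z^{1/2}. \tag{3.5}$$

Also $\partial_sA(c_s)=\psi A'(c_s)v$. Apply Lemma 3.2 with $G=A'(c_s)$ and with $\dot c_s$ in place of $h$. Integrating and using Jensen's inequality, we get

$$\int_{-1}^1\|A(c_s)-A(c_0)\|_{h,\eta}\,d\tau\lesssim L^2\eta^{\gamma-1}Z^{3/4}. \tag{3.6}$$

By Lemma 2.2(ii),

$$j\dot c_s=jh+(p-1)s\psi'|h|^{p-2}v+O(\eta^{\gamma/2})\quad\text{in }\ell_{p'}^d.$$

Insert this in $\mathcal E(s)=\int\langle\partial_\tau A(c_s),j\dot c_s\rangle\,d\tau$. The first term contributes $f$, since the endpoints of $c_s$ are fixed. The last contributes $O(\eta^\gamma Z^{1/2})$ by (3.5). In the middle term, integrate by parts and replace $c_s$ by $c_0$, using (3.6) and $|(\zeta,v)_h|\le\eta\|\zeta\|_{h,\eta}$. We obtain

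$$\mathcal E(s)=f+(p-1)s\,\Theta+O(L^2\eta^\gamma Z^{3/4}), \tag{3.7}$$

where

$$\Theta=\Big[\psi'\,(A(c_0),v)_h\Big]_{-1}^1-\int_{-1}^1\psi''\,(A(c_0),v)_h\,d\tau$$

does not depend on $s$.

Since $\mathcal E(\pm1)\ge0$, (3.7) gives $|\Theta|\lesssim f+L^2\eta^\gamma Z^{3/4}$. Substituting back,

$$Z\lesssim1+\eta^{-\gamma}f+L^2Z^{3/4}.$$

Thus $Z\lesssim\eta^{-\gamma}f+L^8=\eta^{-\gamma}f^*$. Since $L^8\le\eta^{-\gamma}f^*$, we conclude that

$$\mathcal E(s)+|\Theta|\lesssim f^*,\qquad \int\|A(c_s)-A(c_0)\|_{h,\eta}\lesssim\frac{f^*}{\eta},\qquad \eta^{-1/p}\int\|\partial_\tau A(c_s)\|\lesssim\frac{f^*}\eta. \tag{3.8}$$

*Step 3: three choices of $\psi$.* First choose $\psi(\tau)=1-\tau$ on $[0,1]$. The part of $\mathcal E(1)$ over $[0,1]$ is the left side of (b). This proves (b).

Write $a\simeq a'$ if $\|a-a'\|_{h,\eta}\lesssim f^*/\eta$. Let $M(x,r)$ be the mean of $A$ on $[x-rh,x+rh]$.

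Next choose $\psi(\tau)=(1-\tau^2)/2$. Then

$$\Theta=-\big(A(y+h)+A(y-h)-2M(y,1),\,v\big)_h .$$

Since $v$ is arbitrary in the unit ball of $\|\cdot\|_{h,\eta}$, (3.8) and Lemma 2.3(iii) give $\frac12(A(y+h)+A(y-h))\simeq M(y,1)$. The same argument applies after translation and rescaling. Therefore

$$\tfrac12\big(A(x+rh)+A(x-rh)\big)\simeq M(x,r) \tag{3.9}$$

whenever $0<r\le1$ and $\langle A(x+rh)-A(x-rh),jh\rangle\lesssim f^*$. By accretivity, this condition passes to subsegments. Applying (3.9) to a segment and to its two halves gives, under the same condition,

$$Ax\simeq M(x,r). \tag{3.10}$$

Finally choose $\psi=1$ on $[-1/2,1/2]$. The curve $c_1$ contains the segment $[y+v-h/2,\ y+v+h/2]$. Since $\mathcal E(1)\lesssim f^*$, (3.10) applies to this segment. Together with (3.8) and (3.9), this yields

$$A(y+v)\simeq M(y+v,\tfrac12)\simeq M(y,\tfrac12)\simeq Ay\simeq M(y,1)\simeq\tfrac12\big(A(y+h)+A(y-h)\big).$$

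This proves (a). □

We return to (3.2) and the parameters fixed before it.

**Lemma 3.4.** *A step is well defined and uses $O(\Lambda)$ evaluations. Its new residual $g^+$ satisfies*

$$D(g^+,w_t)\lesssim\frac\eta K\|g\|^p,\qquad \|g^+\|^p\le\Big(1-p\theta_t+\frac{C\eta}K\Big)\|g\|^p. \tag{3.11}$$

*Proof.* Replacing $A,B$ by $r^{-1}A(r\,\cdot)$ and $r^{-1}B(r\,\cdot)$ preserves the hypotheses and the step sizes. We may therefore assume that $\|g\|=1$. Strong accretivity gives

$$\theta_t\ge D(g,w_t)+\mu t\|w_t\|^p. \tag{3.12}$$

If $\theta_\lambda<\eta$, Lemma 2.2(i) would give $\|w_\lambda\|^p\ge1/2$, and then (3.12) would give $\theta_\lambda\ge3\eta/2$. Hence $\chi(\lambda)\ge1$.

The function $a_t$ is 1-Lipschitz in $t$, and $\|a_t-Ax\|\le t$. The identities $x=J_t^B(x+tb)$ and $z_s=J_t^B(z_s+tb_s)$ give

$$\|w_t\|\le1+t,\qquad \|z_t-z_s\|\le(t+\|w_s\|)\,|t-s|.$$

Moreover, $b-b_t=g-w_t+a_t-Ax$. It follows that $\chi$ is Lipschitz on $[\eta,\lambda]$ with constant at most $\mu^{-C}$. The bisection therefore ends after $O(\Lambda)$ trials, each using two evaluations.

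Put $\zeta=Az_t-a_t$, so that $g^+=w_t+\zeta$. If $t=\eta$, then $\|\zeta\|\lesssim\eta$ and $\|w_t\|\le2$. Hence $D(g^+,w_t)\lesssim\eta^2\le\eta/K$.

Otherwise $f_t\le2K\eta$ and $D(g,w_t)\le2\eta$. Put $\sigma=K^3\eta$. By Lemmas 2.2(i) and 2.3(i), $\|g-w_t\|_{g,\sigma}\le1$. Apply Lemma 3.3(a), with $\sigma$ in place of $\eta$, to

$$y=x-tg,\qquad h=g,\qquad v=g-w_t.$$

Using (3.1) and Lemma 2.3(ii), we obtain $\|\zeta\|_{w_t,\sigma}\lesssim K\eta/\sigma=K^{-2}$. Therefore $D(g^+,w_t)\lesssim\sigma K^{-4}=\eta/K$.

In both cases, (2.2) and $\langle Ax-Az_t,jw_t\rangle\ge0$ give

$$\tfrac1p\big(\|g\|^p-\|g^+\|^p\big)\ge\theta_t-D(g^+,w_t).\qquad\square$$

A step with small $\theta_t$ need not reduce the residual. The next lemma shows that this cannot persist.

**Lemma 3.5.** *If $g_0,\dots,g_m$ are the residuals of consecutive states, then $\|g_m\|^p\le(1-\eta)\|g_0\|^p$.*

*Proof.* Normalize $\|g_0\|=1$, and suppose that $\|g_m\|^p>1-\eta$. Denote the data of step $i$ by $x_i,t_i,w_i,f_i,\theta_i$.

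Since $m/K$ is small, (3.11) implies

$$\theta_i<\eta\quad(0\le i<m),\qquad 1-2\eta\le\|g_i\|^p\le1+\eta\quad(0\le i\le m).$$

Every accepted step has $\chi\ge1$. Therefore

$$f_i\ge K\eta\qquad(0\le i<m). \tag{3.13}$$

By (3.11) and (3.12), both $D(g_i,w_i)$ and $D(g_{i+1},w_i)$ are $O(\eta)$. Put $\sigma=m^p\eta$, and let $H$ be the convex hull of all the $g_i$ and $w_i$. Its diameter in $X$ is $O(\sigma^{1/p})$. By Lemma 2.3(ii), the norms $\|\cdot\|_{h,\sigma}$, $h\in H$, are uniformly equivalent. By Lemma 2.3(i), each difference $g_i-w_i$ and $g_{i+1}-w_i$ has size $O(1/m)$ in these norms. Thus $H$ has diameter $O(1)$ in each of them.

Let $S_k=t_k+\dots+t_{m-1}$. There is a $k$ with $S_k\ge4t_k$. Otherwise $S_{k+1}<\frac34S_k$ for every $k$, and

$$\eta\le S_{m-1}\le4\lambda(3/4)^{m-1}<\eta.$$

For this $k$, write $x_k-x_m=S_k\bar w$, where $\bar w\in H$. Accretivity of $B$ and (2.2) give

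$$\langle Ax_k-Ax_m,j\bar w\rangle\le\langle g_k-g_m,j\bar w\rangle\le\tfrac1p\big(\|g_k\|^p-\|g_m\|^p\big)+D(g_m,\bar w)\lesssim\sigma.$$

Apply Lemma 3.3(b), with $C\sigma$ in place of $\eta$, to

$$y=\frac{x_k+x_m}2,\qquad h=\frac{\bar w}{\|\bar w\|},\qquad t=\frac{S_k\|\bar w\|}2,\qquad v=\frac{\bar w-g_k}{\|\bar w\|}.$$

Here $y+th=x_k$ and $y+tv=x_k-\frac12S_kg_k$. With (3.1), we get

$$\big\langle Ax_k-A(x_k-\tfrac12S_kg_k),jg_k\big\rangle\lesssim m^p\eta.$$

Since $S_k/2\ge2t_k$, accretivity and (3.13) show that the left side is at least $K\eta\|g_k\|^p$. This is impossible for small $\mu$, because $K/m^p\asymp\Lambda$. □

**Theorem 3.6.** *Let $X$ be a real nonatomic $L_p$ space as in Section 2, with $2<p<\infty$. Let $A:X\to X$ be $\alpha$-isa, let $B$ be $m$-accretive, and suppose that $\Omega=(A+B)^{-1}0\ne\emptyset$. Given $u\in X$, put $R=\operatorname{dist}(u,\Omega)$.*

*There is a deterministic algorithm, not using the value of $R$, which after $n\ge3$ evaluations holds $x_n\in X$ and $r_n\in Ax_n+Bx_n$ such that*

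$$\|r_n\|\le C_p\,\frac R\alpha\,\frac{(\log n)^{6p+30}}{n^{2-2/p}}. \tag{3.14}$$

*Moreover, $\|x_n-z\|\le2\|u-z\|$ for every $z\in\Omega$, and $x_n\to Q_\Omega u$ strongly.*

*Proof.* Multiply $A$ and $B$ by $\alpha$ to reduce to $\alpha=1$. Put

$$\hat x=J_1^B(u-Au),\qquad \hat b=u-Au-\hat x\in B\hat x.$$

For $z\in\Omega$ we have $z=J_1^B(z-Az)$, so $\|\hat x-z\|\le2\|u-z\|$. Hence $\|\hat x-u\|\le3R$ and $\|A\hat x+\hat b\|\le6R$.

Fix $\mu\le\mu_0$ and set $B_\mu x=Bx+\mu(x-u)$. This operator is $m$-accretive and $\mu$-strongly accretive. Its resolvent costs one evaluation, because

$$J_t^{B_\mu}y=J^B_{t/(1+t\mu)}\Big(\frac{y+t\mu u}{1+t\mu}\Big).$$

Run (3.2) for $A+B_\mu$ from the state $(\hat x,\hat b+\mu(\hat x-u))$. Its residual is

$$g_0=A\hat x-Au+(1-\mu)(u-\hat x),\qquad\text{so }\|g_0\|\le6R.$$

Stop at the first state $x$ whose residual satisfies $\|g\|\le\mu^2\|g_0\|$. By Lemmas 3.4 and 3.5, the number of evaluations is

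$$O(m\Lambda^2/\eta)=O\big(\mu^{-1/\gamma}\Lambda^{3p+15}\big). \tag{3.15}$$

The zero of $A+B_\mu$ is $y_\mu=J^{A+B}_{1/\mu}u$. It satisfies $\|y_\mu-z\|\le\|u-z\|$ for every $z\in\Omega$. Strong accretivity gives

$$\|x-y_\mu\|\le\|g\|/\mu\le6\mu R. \tag{3.16}$$

In particular, $\|x-z\|\le2\|u-z\|$. The vector $r=g-\mu(x-u)$ belongs to $Ax+Bx$, and

$$\|r\|\le6\mu^2R+\mu(2R+6\mu R)\le3\mu R .$$

Perform these runs successively for $\mu=\mu_02^{-k}$, $k=0,1,\dots$. Let $(x_n,r_n)$ be the output of the last run completed within $n$ evaluations. Before the first run is completed, use $(\hat x,A\hat x+\hat b)$.

The bounds (3.15) grow geometrically in $k$. Summing them shows that the last completed run has $\mu\lesssim n^{-\gamma}(\log n)^{\gamma(3p+15)}$. This proves (3.14). Strong convergence follows from (3.16) and Lemma 2.1. □

## 4. Deduced results

Theorem 3.6 gives a parallel algorithm for systems of equations. A *round* consists of evaluating all the operators at one point.

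**Corollary 4.1.** *Let $X$ be as in Theorem 3.6. Let $A_1,\dots,A_N:X\to X$ be $\alpha$-isa, with $\Omega=\bigcap_kA_k^{-1}0\ne\emptyset$. Given $u\in X$, put $R=\operatorname{dist}(u,\Omega)$. There is a deterministic algorithm whose output after $n\ge3$ rounds satisfies*

$$\Big(\frac1N\sum_{k=1}^N\|A_kx_n\|^2\Big)^{1/2}\le C_p\,\frac R\alpha\,\frac{(\log n)^{3p+15}}{n^{1-1/p}},$$

*and $x_n\to Q_\Omega u$ strongly. The same bound, multiplied by $\sqrt N$, holds for $\max_k\|A_kx_n\|$.*

*Proof.* The average $A=N^{-1}\sum_kA_k$ is $\alpha$-isa. For $z\in\Omega$, averaging (2.1) gives

$$\frac\alpha N\sum_k\|A_kx\|^2\le\|Ax\|\,\|x-z\|.$$

Hence $A^{-1}0=\Omega$. Apply Theorem 3.6 with $B=0$, and use $\|x_n-z\|\le2\|u-z\|$. □

## 5. Applications

In this section $X$ is as in Theorem 3.6.

**5.1. Strict pseudocontractions.** A mapping $S:X\to X$ is an $\alpha$-strict pseudocontraction when $I-S$ is $\alpha$-isa. This is the Banach space form of the class introduced in [3]. Taking $A=I-S$ and $B=0$ gives the following result.

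**Theorem 5.1.** *Let $S:X\to X$ be an $\alpha$-strict pseudocontraction with a fixed point. Then the algorithm of Theorem 3.6 converges strongly to a fixed point of $S$, and $\|x_n-Sx_n\|$ satisfies the bound (3.14).*

**5.2. Variational inequalities.** Let $C\subset X$ be closed and convex, with a sunny nonexpansive retraction $Q_C:X\to C$. Following [1], consider the problem of finding $x\in C$ such that

$$\langle Ax,j(c-x)\rangle\ge0\qquad\text{for all }c\in C. \tag{5.1}$$

For $x\in C$, put $Bx=\{b:\langle b,j(c-x)\rangle\le0\text{ for all }c\in C\}$. This operator is accretive. The standard characterization of sunny nonexpansive retractions gives $y-Q_Cy\in tB(Q_Cy)$ for every $t>0$. Thus $B$ is $m$-accretive, $J_t^B=Q_C$, and (5.1) is an instance of (1.1).

**Theorem 5.2.** *Suppose that $A:X\to X$ is $\alpha$-isa and that (5.1) has a solution. Using $n\ge3$ evaluations of $A$ and $Q_C$, the algorithm of Theorem 3.6 finds $x_n\in C$ such that*

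$$\langle Ax_n,j(c-x_n)\rangle\ge-\varepsilon_n\|c-x_n\|^{p-1}\qquad\text{for all }c\in C,$$

*where $\varepsilon_n$ is the right side of (3.14). The points $x_n$ converge strongly to a solution.*

*Proof.* Since $r_n-Ax_n\in Bx_n$, we have $\langle Ax_n,j(c-x_n)\rangle\ge\langle r_n,j(c-x_n)\rangle$. Now use (3.14). □

## 6. Extremal examples

We show that the two exponents are optimal. An algorithm may choose its queries and its output by arbitrary measurable rules from the previous answers and a random seed. By scaling, it is enough to consider $u=0$ and $\alpha=R=1$.

**Lemma 6.1.** *There is $c_p>0$ with the following property. If $0<\kappa\le1$ and $T:X\to X$ satisfies*

$$\|Tx-Ty\|^p\le(1-\kappa)\|x-y\|^p\qquad\text{for all }x,y,$$

*then $c_p\kappa^{\gamma-1}(I-T)$ is 1-isa.*

*Proof.* Put $h=x-y$ and $k=Tx-Ty$. By Lemma 2.2(i) and the weighted arithmetic-geometric mean inequality,

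$$\langle h-k,jh\rangle=\tfrac1p(\|h\|^p-\|k\|^p)+D(k,h)\gtrsim\kappa\|h\|^p+\|h-k\|^p\ge\kappa^{\gamma-1}\|h-k\|^2\|h\|^{p-2}.\qquad\square$$

**Theorem 6.2.** *Let $X$ be as in Theorem 3.6. There is $c>0$, depending only on $p$, such that the following statements hold for every $n\ge1$.*

*(i) For every randomized algorithm using $n$ evaluations, there is a 1-isa operator $A:X\to X$ with a zero in the unit ball for which the output satisfies $\|Ax\|\ge cn^{-(2-2/p)}$ with probability at least $3/4$.*

*(ii) For every randomized algorithm using $n$ rounds, there are 1-isa operators $A_\pm:X\to X$ with a common zero in the unit ball for which the output satisfies $\max_\pm\|A_\pm x\|\ge cn^{-(1-1/p)}$ with probability at least $3/4$.*

*Proof.* Put

$$d=2n,\qquad r=1-\frac1d,\qquad \beta=d^{-1/p},\qquad \tau=\frac\beta{10d}.$$

Let $e_0,\dots,e_d$ be normalized indicators of disjoint sets, to be chosen below. Write $x_i=\langle x,je_i\rangle$, so that $\sum_i|x_i|^p\le\|x\|^p$. Define

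$$Tx=r\Big(\beta e_1+\sum_{i=1}^{d-1}(x_i-\tau)_+e_{i+1}\Big).$$

This mapping is $r$-Lipschitz. Its fixed point $z=\sum_{i=1}^dz_ie_i$ satisfies

$$r^i\beta-(i-1)\tau\le z_i\le\beta.$$

Thus $\|z\|\le1$. Since $r^d\ge1/4$, we also have $z_i-\tau\ge\beta/7$. Consequently,

$$x_i\le\tau\ \text{ for all }i>n\quad\Longrightarrow\quad\|x-z\|\ge n^{1/p}\beta/7\ge1/10. \tag{6.1}$$

Put $\varphi(x)=\min\{\|x-z\|,1/10\}$ and

$$T_\pm x=Tx\pm(2d)^{-1/p}\varphi(x)e_0.$$

The mappings $T$ and $T_\pm$ fix $z$ and satisfy the assumption of Lemma 6.1 with $\kappa=1/(2d)$. With $a=c_p(2d)^{1-\gamma}$, the operators

$$A=a(I-T),\qquad A_\pm=a(I-T_\pm)$$

are therefore 1-isa. Whenever $\|x-z\|\ge1/10$, we have

$$\|Ax\|\ge\frac a{10d}\gtrsim n^{-\gamma},\qquad \max_\pm\|A_\pm x\|\ge\frac{a(2d)^{-1/p}}{10}\gtrsim n^{-\gamma/2}. \tag{6.2}$$

It remains to choose the sets. Fix disjoint sets $W_0,\dots,W_d$ of finite positive measure, and let $e_0$ be supported on $W_0$.

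Simulate the algorithm by answering its $k$-th query $x^k$ with two changes: retain only the terms $i<k$ in the sum defining $T$, and replace $\varphi$ by $1/10$. Denote the output by $x^{n+1}$. In this simulation, $x^k$ depends only on the seed and on $e_0,\dots,e_{k-1}$.

We can thus choose $e_1,\dots,e_d$ successively, with $e_i$ supported on a subset of $W_i$ so small that

$$\mathbb P\big(|x_i^k|>\tau\text{ for some }k\le\min\{i,n+1\}\big)\le\frac1{4d}.$$

Indeed, $|x_i^k|$ is at most the $L_p$ norm of $x^k$ on that subset. This tends to zero almost surely along a decreasing sequence of subsets whose measures tend to zero.

With probability at least $3/4$, therefore, $x_i^k\le\tau$ whenever $k\le n+1$ and $i\ge k$. On this event, the omitted terms of $T$ vanish at every query, and (6.1) gives $\varphi(x^k)=1/10$. The simulation then agrees with the actual run. Applying (6.1) and (6.2) to $x^{n+1}$ proves both assertions. □

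**Remark 6.3.** The proof is unchanged if each round contains finitely many query points. It also works for $p=2$, where it gives the exponents $1$ and $1/2$.

**Remark 6.4.** Two restrictions in Theorem 3.6 cannot simply be removed.

First, the nonexpansive mapping $T$ above has $\|x-Tx\|\gtrsim1/n$ at the output, with probability at least $3/4$. The faster rate therefore fails if arbitrary nonexpansive fixed point constraints are added, as they are in [14].

Second, $X$ contains an isometric copy of $\ell_2$. If $A$ is defined only on that subspace and maps it into itself, the Hilbert space lower bound of [13] applies. Hence $A$ cannot be restricted to an arbitrary closed convex domain.

## 7. Conclusion

In real nonatomic $L_p$, $2<p<\infty$, with forward operators defined everywhere and inverse strongly accretive of order 2, the optimal residual exponent for a solvable inclusion is $2-2/p$. For a consistent system with a fixed number $N\ge2$ of equations, it is $1-1/p$. Both exponents are attained, up to logarithmic factors, by strongly convergent deterministic algorithms.

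We have not optimized the logarithmic factors. The corresponding optimal rates in $\ell_p$, for operators of order $q<2$, and for systems with several nonzero multivalued parts are not determined here.
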